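# Sharp Limits of Compressed Data Separation with Non-Tight Frames

Claude

*Autonomous unpublished manuscript*

**Abstract**—Split analysis separates sparse components stably, even under perturbations, when the frames are tight, their mutual coherence $\mu$ is small, and the measurement matrix $A$ has the $D$-RIP with a suitable constant $\delta$. Zhang, Wang, Wang, Huang and Wang remarked that tightness affects only the constants. We show that these hypotheses have a sharp threshold instead. For frames with bound ratios $\kappa_1,\dots,\kappa_r$, put $\rho^2=\sum_i\big(\frac{\kappa_i-1}{\kappa_i+1}\big)^2$ and $\gamma=(1-\delta)/\|A\|_{op}^2$. If $\rho^2<\gamma$, the guarantee survives for every $0<q\le1$, provided that $\mu s$ is small and the RIP order is a large multiple of the sparsity $s$. If $\rho^2>\gamma$ and the dimension $n$ is large, every normalized compressive matrix of that norm has the $D$-RIP for some bases with $\mu=O(\sqrt{\log n/n})$ in which 1-sparse components cannot be identified by any method. Without compression, or with the RIP for the dual frames, the threshold is $\rho^2=1$. For two frames with equal bounds this means $\kappa=3+2\sqrt2$. For common frame bounds we find in closed form the largest value of $\mu s$ that guarantees uniqueness, and show that $\ell_q$-split analysis reaches it as $q\to0$. For each $q<1$ we also find the exact coherence bound, in the limit of large RIP order, on a range of ratios below the threshold.

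**Index Terms**—Compressed data separation, non-tight frame, mutual coherence, restricted isometry property, sharp threshold.

## 1 Introduction

Compressed sensing [1] recovers a sparse signal from few linear measurements. Candès, Eldar, Needell and Randall [2] extended it to signals with sparse coefficients in a tight frame $D$, using a restricted isometry property adapted to $D$ (the $D$-RIP). In data separation [3], the signal is a mixture $f_1+\dots+f_r$, each component is sparse in its own frame $D_i$, and all components are to be recovered. Lin, Li and Shen [4] and Lin and Li [5] solved this problem from compressed measurements for tight frames. Their hypotheses are a restricted isometry condition and a bound on the mutual coherence.

Zhang, Wang, Wang, Huang and Wang [6, Theorem 2.2] proved that such a guarantee persists when the matrix and the two tight frames are perturbed, extending the single-frame analysis of [7]. Remark 2.3 of [6] adds that the results carry over to general frames with different constants. This paper determines how far Theorem 2.2 of [6] can actually be extended in that direction.

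The results for non-tight frames that we know involve dual frames. The uncertainty principles of Ghobber and Jaming [8] and of Ricaud and Torrésani [9] use the coherence between one system and a dual of the other. Duals or pseudo-inverses also enter the separation results [10]–[12]. Ma [13] pointed out that duals are often not known explicitly. He used the RIP of a single frame itself, but under an additional assumption that compares its coefficients with those of a dual. We ask what follows from the frame bounds and the hypotheses of [6] alone.

We use the following set-up.

- There are $r\ge2$ frames $D_i\in\mathbb R^{n\times d_i}$. Their frame operators $S_i=D_iD_i^*$ satisfy $\alpha_iI\preceq S_i\preceq\beta_iI$ with $\alpha_i>0$.
- $\kappa_i=\beta_i/\alpha_i$, $\rho_i=(\kappa_i-1)/(\kappa_i+1)$ and $\rho^2=\sum_i\rho_i^2$.
- $d=\sum_i d_i$, $D=[D_1|\cdots|D_r]$, $D^\circ=[S_1^{-1}D_1|\cdots|S_r^{-1}D_r]$ and $\Phi=\operatorname{diag}(D_1,\dots,D_r)$.
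- A tuple $f=(f_1,\dots,f_r)\in\mathbb R^{rn}$ has mixture $Jf=f_1+\dots+f_r$. It is *$s$-sparse* if $\Phi^*f$ has at most $s$ nonzero entries, where $1\le s\le d$.
- The decoder knows $A\in\mathbb R^{m\times n}$, which is called $\tilde A$ in [6], and a perturbation $\tilde\Phi$ of $\Phi$.
- The data are $y=(A+E)Jf+z$, where $E$ is unknown and $\|z\|_2\le\varepsilon$.

For $0<q\le1$, $\ell_q$-split analysis is the program

$$\hat f\in\arg\min_{\bar f}\|\tilde\Phi^*\bar f\|_q^q\quad\text{s.t.}\quad\|AJ\bar f-y\|_2\le\varepsilon.\tag{1.1}$$

For $r=2$ this is problem (1.3) of [6]. It is rewritten there using $J=D\Phi^*$, which holds only for Parseval frames. In general $D\Phi^*f=\sum_iS_if_i$ is not the mixture, and this difference produces the threshold.

The paper makes four contributions.

- We locate the threshold on $\rho^2$ for any number of frames with arbitrary bounds.
- For common bounds, we obtain the exact uniqueness condition jointly in the coherence, the frame bounds, the isometry constant and $\|A\|_{op}$.
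- Below the threshold, with small $\mu s$ and a large enough RIP order, we prove an error bound of the form given in [6]. For $q<1$ its coherence constant is optimal on an explicit range.
- We exhibit two unit-norm bases with ratio exactly $3+2\sqrt2$ and coherence $\sqrt{2/n}$ that share half of their dual vectors.

Section 2 states the theorems, Section 3 gives examples, and Section 4 concludes. The guarantees are proved in Appendix A and the lower bounds in Appendix B.

## 2 Main Result

### 2.1 Reconstruction error estimation with non-tight frames

**Definition 2.1 ($M$-RIP [2]).** *Let $M$ be a matrix with $n$ rows. The matrix $A$ has the $M$-RIP of order $k$ with constant $\delta\in[0,1)$ if, for all $k$-sparse $x$,*

$$(1-\delta)\|Mx\|_2^2\le\|AMx\|_2^2\le(1+\delta)\|Mx\|_2^2 .$$

**Definition 2.2 (Mutual coherence [4], [5]).** *The number $\mu$ is the largest modulus of an entry of $D_i^*D_j$ over all $i\ne j$.*

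We treat two hypotheses together, by means of a parameter $\gamma\in(0,1]$.

- **(P)** $A$ has the $D$-RIP of order $k$ with constant $\delta$, and $\|A\|_{op}^2\le(1-\delta)/\gamma$.
- **(D)** $A$ has the $D^\circ$-RIP of order $k$ with constant $\delta$, and $\gamma=1$.

The isometry condition in (P) is that of [6]. Hypothesis (D) holds for $A=I$. It also holds with high probability for a normalized Gaussian matrix with $m\gtrsim\delta^{-2}k\log(ed/k)$ that is independent of the frames [2]. In both cases $\mu$ refers to the frames themselves.

For $0<\alpha\le\beta$ and $R>1$, define

$$\Xi(\alpha,\beta,R)=\begin{cases}\alpha,&\beta/\alpha\le R/(R-1),\\[2pt]2\sqrt{R(R-1)\alpha\beta}-(R-1)(\alpha+\beta),&\text{otherwise.}\end{cases}\tag{2.1}$$

This function is continuous. It is positive exactly when $\big(\frac{\beta-\alpha}{\beta+\alpha}\big)^2<1/R$ (Lemma A.1). Define also

$$\chi_q(t)=\frac{(1+t^{1-q})^2}{1+t^{2-q}},\qquad\chi_q=\sup_{0<t\le1}\chi_q(t).$$

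Then $2\le\chi_q\le4$, $\chi_1=4$, and $\chi_q\to2$ as $q\to0$.

**Theorem 2.1.** *Let the frames have common bounds $\alpha,\beta$. Assume (P) or (D) with $k\ge2s$, and put $\Xi=\Xi(\alpha,\beta,r/\gamma)$.*

*(i) The map $f\mapsto AJf$ is injective on $s$-sparse tuples if*

$$2\Big(1-\frac1r\Big)\mu s<\Xi.\tag{2.2}$$

*(ii) Suppose that $A$ has full row rank, with least singular value $\nu$, and that for some $\Delta>0$*

$$\chi_q\Big(1-\frac1r\Big)\mu s+10\beta\sqrt{\frac{rq}{1-\delta}}\Big(\frac{2s}k\Big)^{\frac1q-\frac12}\le\Xi-\Delta.\tag{2.3}$$

*There are $c,C>0$, depending only on $q,r,\delta,\Delta$ and the frame bounds, with the following property. If $\eta:=\|\tilde\Phi-\Phi\|_{op}\le c(s/d)^{1/q-1/2}$, every solution of (1.1) satisfies*

$$\|\hat f-f\|_2\le C\left\{\varepsilon+\varepsilon_E+\frac{\|\Phi^*f-(\Phi^*f)_{[s]}\|_q}{s^{1/q-1/2}}+\Big(\frac ds\Big)^{\frac1q-\frac12}\Big(\eta\|f\|_2+\frac{\varepsilon_E}\nu\Big)\right\}.\tag{2.4}$$

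*Here $\varepsilon_E=\|EJf\|_2$, and $(\cdot)_{[s]}$ keeps $s$ entries of largest modulus.*

The proof is given in Appendix A.

**Remark 2.1.** If (2.2) holds, then (2.3) holds for all small $q$, already with $k=2s$. For ordinary sparse vectors, the sufficiency of $\delta_{2s}<1$ at small $q$ is known [14]. For two Parseval frames, our condition as $q\to0$ is $\mu s<1$ with any $\delta<1$. By comparison, inequality (B.10) of [6] forces $\mu s<2/5$. The factor 10 is not optimized, and we do not claim that (2.3) improves on [6] at every fixed $q$ and $k$.

**Remark 2.2.** For orthonormal bases and $A=I$, condition (2.2) is that of Elad and Bruckstein [15] and of Gribonval and Nielsen [16]. With $\alpha=1$, formula (2.1) shows that their bound is unchanged up to the ratio $\beta/\alpha=r/(r-\gamma)$. It then decreases and vanishes at a finite ratio.

### 2.2 Sharpness of the conditions

The lower bounds apply to every matrix in the following class.

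**Definition 2.3.** *Fix $\delta\in(0,1)$ and $\gamma\in(0,1]$. For $\gamma<1$, a matrix $A\in\mathbb R^{m\times n}$ is $C$-admissible if*

$$m<n,\qquad\|A\|_F^2=n,\qquad\frac{1-\delta}\gamma\le\|A\|_{op}^2\le\frac n{C\log n}.$$

*For $\gamma=1$, the $C$-admissible matrices are the identities $I_n$ with $n\ge C$.*

The condition on the Frobenius norm is the usual normalization. It gives $\|A\|_{op}^2\ge n/m>1$, so the relevant range in (P) is $\gamma<1-\delta$. In this range there are admissible matrices with $\|A\|_{op}^2=(1-\delta)/\gamma$ in all large dimensions, and for them the examples below satisfy (P). For $\gamma=1$ the examples satisfy (D), and they defeat every other measurement matrix as well.

**Theorem 2.2.** *Fix $r,\alpha,\beta$, $\delta\in(0,1)$ and $\gamma\in(0,1]$. Put $\Xi=\Xi(\alpha,\beta,r/\gamma)$, and let $\xi_0>\max\{\Xi,0\}$. In each of the following cases, and for each order $k$, there is a constant $C$ with this property: every $C$-admissible $A$ has the $D$-RIP of order $k$ with constant $\delta$ for some bases $D_1,\dots,D_r$ with bounds $\alpha,\beta$ that satisfy the stated conclusion.*

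*(i) Let $2s$ be divisible by $r$. The conclusion is that $2(1-\frac1r)\mu s\le\xi_0$ and that two distinct $s$-sparse tuples have the same measurements.*

*(ii) Let $0<q\le1$ and $0<t\le1$, suppose that*

$$0<\Xi<\frac{\chi_q(t)}{1+t^{-q}}\,\alpha,\tag{2.5}$$

*and let $s$ be sufficiently large, independently of $k$. The conclusion is that $\chi_q(t)(1-\frac1r)\mu s\le\xi_0$ and that some $s$-sparse tuple is not a solution of (1.1) for its own data, with no noise or perturbation.*

The proof is given in Appendix B. Part (i) shows that the right side of (2.2) cannot be increased for any decoder. Part (ii) has the following consequence.

**Corollary 2.1.** *Let $q<1$, and let $t_q$ maximize $\chi_q(t)$ on $(0,1]$. Assume $\gamma<1-\delta$ under (P), or $\gamma=1$ under (D). If $0<\Xi<\alpha\chi_q/(1+t_q^{-q})$, the constant $\chi_q$ in (2.3) cannot be lowered, however large $k$ is. For $q=1$ and $0<\Xi<\alpha$, the best constant lies between $2+2\sqrt{1-\Xi/\alpha}$ and $4$.*

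*Proof.* For $q<1$ a maximizer exists because $\chi_q(0^+)=1<\chi_q(1)$. Take $t=t_q$ and let $\xi_0\downarrow\Xi$. For $q=1$ put $u=1/(1+t)$. Then $\chi_1(t)=4u$, and (2.5) reads $\Xi/\alpha<4u(1-u)$. Let $u\uparrow\frac12(1+\sqrt{1-\Xi/\alpha})$. □

### 2.3 The threshold for unequal frame bounds

**Theorem 2.3.** *Fix the bounds $\alpha_i,\beta_i$, $\delta\in(0,1)$ and $\gamma\in(0,1]$.*

*(i) Let $\rho^2<\gamma$ and $0<q\le1$. There are $c_0,\Lambda>0$ such that the conclusion of Theorem 2.1(ii) holds whenever $A$ has full row rank, (P) or (D) holds, $\mu s\le c_0$ and $k\ge\Lambda s$. All constants depend only on $q,r,\delta,\gamma$ and the frame bounds.*

*(ii) Let $\rho^2>\gamma$ or $\rho^2\ge1$. For each $k$ there is a constant $C$ such that every $C$-admissible $A$ has the $D$-RIP of order $k$ with constant $\delta$ for some bases with the given bounds and the following properties. Their coherence satisfies $\mu\le C\sqrt{\log n/n}$, and there is a tuple $f\ne0$ with $AJf=0$ for which every $D_i^*f_i$ has at most one nonzero entry.*

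The two parts are proved in Appendices A and B, respectively.

**Corollary 2.2.** *Let $\rho>0$, and fix $k$ and $\delta\in(0,1)$. For a suitable $C$, the conclusion of Theorem 2.3(ii) holds for every $A$ with*

$$m<n,\qquad m\le\rho^2n,\qquad\|A\|_F^2=n,\qquad\|A\|_{op}^2\le n/(C\log n).$$

*Proof.* Take $\gamma=(1-\delta)\min\{\rho^2,1\}$ and use $\|A\|_{op}^2\ge n/m$. □

**Remark 2.3.** Consequently Theorem 2.2 of [6], as a statement about (1.1), does not extend to any fixed ratio $\kappa>1$ by a change of constants. The bases in Corollary 2.2 depend on $A$. Drawing $A$ independently of the frames gives (D) and moves the threshold to $\rho^2=1$, and no matrix moves it further. These examples do not concern the null space result [6, Theorem 2.1].

**Remark 2.4.** For $r=2$, the inequality $\rho^2<1$ is equivalent to $(\sqrt{\kappa_1}-1)(\sqrt{\kappa_2}-1)<2$. This is the classical condition of Strang [17] and Nicholson [18] that makes $S_1S_2+S_2S_1$ positive definite. That fact suggested the threshold, although our proofs do not use it.

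## 3 Numerical examples

The examples in this section are exact computations, not simulations.

### 3.1 An explicit pair at the threshold

Up to sign, the vectors $\frac12(\pm1,\pm1,\pm1,\pm1)$ form two orthonormal bases of $\mathbb R^4$, according to the parity of the number of minus signs. Their tensor powers give orthogonal matrices $H_1,H_2$ of order $N=4^j$. All entries of $H_1$, $H_2$ and $H_1^*H_2$ have modulus $N^{-1/2}$. With $n=2N$, put

$$D_1=\begin{bmatrix}I/\sqrt2&0\\ I/\sqrt2&H_1\end{bmatrix},\qquad D_2=\begin{bmatrix}I/\sqrt2&0\\ -I/\sqrt2&H_2\end{bmatrix}.$$

The columns have unit norm, and

$$S_{1,2}=\frac12\begin{bmatrix}I&\pm I\\ \pm I&3I\end{bmatrix},\qquad D_1^*D_2=\begin{bmatrix}0&H_2/\sqrt2\\ -H_1^*/\sqrt2&H_1^*H_2\end{bmatrix}.$$

The frame bounds are therefore $1\pm1/\sqrt2$, with ratio $3+2\sqrt2$, and $\mu=\sqrt{2/n}$. Nevertheless,

$$D_1^*(u,0)=D_2^*(u,0)=(u/\sqrt2,0)\qquad\text{for all }u\in\mathbb R^N.$$

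Every signal in this subspace of dimension $n/2$ can be assigned to either component. For two frames with the same $\alpha$ and $\mu$ and any fixed smaller ratio, Theorem 2.1 with $A=I$ gives uniqueness up to sparsity of order $\sqrt n$.

### 3.2 Values of the coherence bound

Take $r=2$, $\alpha=1$ and $\beta=\kappa$, so that (2.2) reads $\mu s<\Xi$. The table lists $\max\{\Xi,0\}$ and the ratio at which it vanishes.

| $\gamma$ | $\kappa=1$ | $1.5$ | $2$ | $3$ | $4$ | $5$ | critical $\kappa$ |
|---|---|---|---|---|---|---|---|
| $1$ | 1 | 1 | 1 | 0.899 | 0.657 | 0.325 | $3+2\sqrt2$ |
| $1/2$ | 1 | 0.985 | 0.798 | 0 | 0 | 0 | $3$ |
| $1/8$ | 1 | 0.447 | 0 | 0 | 0 | 0 | $5/3$ |

The experiments of [6] favor $q=1/2$. For this exponent $\sqrt{t_q}=\sqrt3-1$ and $\chi_q=1+2/\sqrt3$, so Corollary 2.1 applies whenever $0<\Xi<(1+\sqrt3)/3\approx0.911$. In that range the exact bound for $\ell_{1/2}$-split analysis, as $k/s\to\infty$, is $\mu s<(4\sqrt3-6)\,\Xi$.

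## 4 Conclusion

Mutual coherence and the $D$-RIP control separation with non-tight frames up to the threshold $\rho^2=(1-\delta)/\|A\|_{op}^2$. Beyond it, for normalized compressive matrices in high dimension, they do not even imply identifiability. For common frame bounds, (2.1) gives the exact amount of coherence that can be tolerated. We have not determined the best coherence constant for $q=1$, or for $q<1$ outside the range of Corollary 2.1. The best dependence on $k$ in (2.3) also remains open.

## Appendix A
## Proof of Theorem 2.1 and Theorem 2.3(i)

We start with two elementary lemmas.

**Lemma A.1.** *Let $\Xi=\Xi(\alpha,\beta,R)$ and $g=\max\{\alpha,\sqrt{(1-1/R)\alpha\beta}\}$. Then $\Xi\le\alpha\le g\le\sqrt{\alpha\beta}$, and*

$$R(t-g)^2\le t^2-\Xi t\qquad(\alpha\le t\le\beta),\tag{A.1}$$

$$\Xi=g-(R-1)\big(\alpha+\beta-g-\alpha\beta/g\big).\tag{A.2}$$

*Moreover, $\Xi>0$ if and only if $\big(\frac{\beta-\alpha}{\beta+\alpha}\big)^2<1/R$.*

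*Proof.* In the first case of (2.1), $g=\Xi=\alpha$, so (A.2) holds. The left side of (A.1) minus the right side is $(t-\alpha)((R-1)t-R\alpha)\le0$. Also $\frac{\beta-\alpha}{\beta+\alpha}\le\frac1{2R-1}<R^{-1/2}$.

In the second case, $Rg^2=(R-1)\alpha\beta$ and $\Xi=2Rg-(R-1)(\alpha+\beta)$. These identities give (A.2), and they show that the same difference equals $(R-1)(t-\alpha)(t-\beta)\le0$. Positivity of $\Xi$ means $4\alpha\beta/(\alpha+\beta)^2>1-1/R$, which is the stated condition. Finally, (A.1) at $t=\alpha$ gives $\Xi\le\alpha$. □

**Lemma A.2.** *Let $x\in\mathbb R^d$ and $0<q\le1$.*

*(a) For $p\ge q$, $\;\|x-x_{[k]}\|_p\le(q/p)^{1/p}k^{1/p-1/q}\|x\|_q$.*

*(b) Suppose that $\lambda\ge1$ and*

$$\|x-x_{[s]}\|_q^q\le\lambda s^{1-q/2}\|x_{[s]}\|_2^q.\tag{A.3}$$

*Then $\|x\|_q^q\le2\lambda s^{1-q/2}\|x\|_2^q$ and $\|x\|_1^2\le\lambda^2\chi_qs\|x\|_2^2$.*

*Proof.* We may assume $x\neq0$. Part (a) is standard; compare [19, Theorem 2.5]. Let $t$ be the $k$th largest modulus and $u=kt^q/\|x\|_q^q\in[0,1]$. Then

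$$\|x-x_{[k]}\|_p^p\le t^{p-q}(\|x\|_q^q-kt^q)=k^{1-p/q}\|x\|_q^p\,u^{p/q-1}(1-u),$$

and $u^{p/q-1}(1-u)\le\int_u^1v^{p/q-1}dv\le q/p$.

The first claim of (b) follows from Hölder's inequality on the $s$ largest entries. For the second, put $a=\|x_{[s]}\|_2/\sqrt s$ and $\phi(t)=2t-t^2$. The $s$ largest entries contribute at most $s\phi(a)$ to $\sum_j\phi(|x_j|)$. By (A.3), the other entries contribute at most $\lambda sa^q\sup_{t>0}\phi(at)/(at)^q$. Hence

$$2\|x\|_1-\|x\|_2^2\le s\sup_{t>0}\big[2a(1+\lambda t^{1-q})-a^2(1+\lambda t^{2-q})\big]\le s\sup_{t>0}\frac{(1+\lambda t^{1-q})^2}{1+\lambda t^{2-q}}.$$

The last quotient is at most $\lambda^2\chi_q(t)$. For $t\ge1$, Cauchy–Schwarz gives $\chi_q(t)\le1+t^{-q}\le2\le\chi_q$. The right side is therefore at most $\lambda^2\chi_qs$. Since (A.3) is homogeneous, we may apply this to $x\|x\|_1/\|x\|_2^2$, which proves the claim. □

We now treat equal and unequal bounds together. Suppose that numbers $R_i>1$ satisfy $\sum_i1/R_i\le\gamma$ and $\Xi_i:=\Xi(\alpha_i,\beta_i,R_i)>0$. Let $g_i$ be the corresponding numbers from Lemma A.1, and put

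$$g=\min_ig_i,\qquad c_i=g/g_i\le1,\qquad\Xi=\min_ic_i^2\Xi_i,\qquad\beta=\max_i\beta_i .$$

For Theorem 2.1 take $R_i=r/\gamma$. Then $c_i=1$ and $\Xi$ has the value given there. It is positive under either (2.2) or (2.3).

*Proof.* **Step 1: An uncertainty inequality.**

Let $h$ be a tuple such that $x=\Phi^*h=(x_1,\dots,x_r)$ has $\|x\|_2=1$. Put

$$\xi=\Big(1-\frac1r\Big)\mu\|x\|_1^2,\qquad W=\sum_ic_iS_ih_i,\qquad P=\sum_ic_i^2\|S_ih_i\|_2^2 .$$

Since $S_ih_i=D_ix_i$, we have $P\le\beta$ and

$$\|W\|_2^2\ge P-\mu\sum_{i\ne j}\|x_i\|_1\|x_j\|_1\ge P-\xi.$$

By (A.1) and the spectral theorem,

$$R_i\|(S_i-g_iI)h_i\|_2^2\le\|S_ih_i\|_2^2-\Xi_i\|x_i\|_2^2 .$$

Now $W-gJh=\sum_ic_i(S_i-g_iI)h_i$, so Cauchy–Schwarz gives

$$\|W-gJh\|_2^2\le\Big(\sum_i\frac1{R_i}\Big)\sum_iR_ic_i^2\|(S_i-g_iI)h_i\|_2^2\le\gamma(P-\Xi).$$

In particular $P\ge\Xi$. If $\xi\le\Xi$, it follows that

$$\|W\|_2-\gamma^{-1/2}\|W-gJh\|_2\ge\sqrt{P-\xi}-\sqrt{P-\Xi}\ge\frac{\Xi-\xi}{2\sqrt\beta}.\tag{A.4}$$

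**Step 2: Use of the isometry hypothesis.**

Split the indices into blocks $T_0,T_1,\dots$ of size $k$, the last possibly smaller, in order of decreasing modulus of the entries of $x$. Put $\theta=\sum_{j\ge1}\|x_{T_j}\|_2$. If $A$ has the $M$-RIP, then

$$\|AMx\|_2\ge\sqrt{1-\delta}\,\|Mx_{T_0}\|_2-\sqrt{1+\delta}\,\|M\|_{op}\theta\ge\sqrt{1-\delta}\,\|Mx\|_2-2\|M\|_{op}\theta .$$

Under (P), take $M=[c_1D_1|\cdots|c_rD_r]$. Rescaling columns does not affect the RIP. We have $Mx=W$, $\|M\|_{op}^2\le r\beta$, and

$$g\|AJh\|_2\ge\|AW\|_2-\sqrt{(1-\delta)/\gamma}\;\|W-gJh\|_2 .$$

Under (D), take $M=gD^\circ$. Then $Mx=gJh$, so $\|Mx\|_2\ge\|W\|_2-\|W-gJh\|_2$. Also $\|M\|_{op}^2\le\sum_ig_i^2/\alpha_i\le r\beta$.

In both cases (A.4) yields

$$g\|AJh\|_2\ge\frac{\sqrt{1-\delta}}{2\sqrt\beta}\Big(\Xi-\xi-4\beta\sqrt{\frac r{1-\delta}}\;\theta\Big).\tag{A.5}$$

This inequality is trivially true when $\xi>\Xi$.

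If $x$ is $2s$-sparse, then $\theta=0$ and $\|x\|_1^2\le2s$. Thus (2.2) implies $AJh\ne0$, which proves Theorem 2.1(i).

**Step 3: A lower bound on the cone (A.3).**

Assume (2.3), and define $\lambda>1$ by $\lambda^{2/q}=1+\Delta/(2\beta)$. Suppose that the unit vector $x$ satisfies (A.3). We use $\|x_{T_{j+1}}\|_2\le k^{-1/2}\|x_{T_j}\|_1$ for $j\ge1$, followed by Lemma A.2:

$$\theta\le\|x-x_{[k]}\|_2+\frac{\|x-x_{[k]}\|_1}{\sqrt k}\le\big(\sqrt{q/2}+q\big)k^{\frac12-\frac1q}\|x\|_q\le(1+\sqrt2)\lambda^{1/q}\sqrt q\,\Big(\frac{2s}k\Big)^{\frac1q-\frac12}.$$

The same lemma gives $\xi\le\lambda^2\chi_q(1-1/r)\mu s$. Since $4(1+\sqrt2)<10$ and $\Xi\le\beta$, the two terms subtracted in (A.5) total at most $\lambda^{2/q}(\Xi-\Delta)\le\Xi-\Delta/2$. By homogeneity,

$$\|\Phi^*h\|_2\le\frac{4g\sqrt\beta}{\Delta\sqrt{1-\delta}}\,\|AJh\|_2\quad\text{whenever }\Phi^*h\text{ satisfies (A.3)}.\tag{A.6}$$

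**Step 4: The effect of the perturbations.**

This step follows [7] and [6]. Let $h=\hat f-f$ and $x=\Phi^*h$. Feasibility of $\hat f$ gives $\|AJh\|_2\le2\varepsilon+\varepsilon_E$.

Put $w=(A^\dagger EJf,0,\dots,0)$. Then $\|w\|_2\le\varepsilon_E/\nu$ and $f+w$ is feasible, so $\|\tilde\Phi^*\hat f\|_q^q\le\|\tilde\Phi^*(f+w)\|_q^q$. The $q$-triangle inequality and the bound $\|u\|_q^q\le d^{1-q/2}\|u\|_2^q$ on $\mathbb R^d$ give

$$\|\Phi^*f+x\|_q^q\le\|\Phi^*f\|_q^q+Q_0,$$

where

$$Q_0=d^{1-q/2}\Big[\eta^q\|h\|_2^q+2\eta^q\|f\|_2^q+(\sqrt\beta+\eta)^q(\varepsilon_E/\nu)^q\Big].$$

Let $T$ index $s$ largest entries of $\Phi^*f$, and put $Q=Q_0+2\|\Phi^*f-(\Phi^*f)_{[s]}\|_q^q$. Splitting the sums over $T$ and $T^c$ gives $\|x_{T^c}\|_q^q\le\|x_T\|_q^q+Q$. This remains true when $T$ is replaced by the indices of $s$ largest entries of $x$. Hence

$$\|x-x_{[s]}\|_q^q\le N+Q,\qquad\text{where }N=s^{1-q/2}\|x_{[s]}\|_2^q.\tag{A.7}$$

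**Step 5: The error estimate.**

If $x$ satisfies (A.3), then (A.6) bounds $\|x\|_2$ by a constant times $2\varepsilon+\varepsilon_E$.

Otherwise (A.7) gives $N\le Q/(\lambda-1)$ and $\|x\|_q^q\le2N+Q$. By Lemma A.2(a),

$$\|x\|_2\le\|x_{[s]}\|_2+s^{1/2-1/q}\|x\|_q\le C's^{1/2-1/q}Q^{1/q},$$

where $C'$ depends only on $q$ and $\lambda$.

We have $\|h\|_2\le\|x\|_2/\min_i\sqrt{\alpha_i}$. For $\eta\le1$, both cases therefore give (2.4) with an extra term $C''(d/s)^{1/q-1/2}\eta\|h\|_2$ on the right. Taking $c=\min\{1,1/(2C'')\}$ lets us absorb this term into the left side. This proves Theorem 2.1(ii).

**Step 6: Parameters for unequal bounds.**

If $\rho^2<\gamma$, put $1/R_i=\rho_i^2+(\gamma-\rho^2)/r$. These numbers are positive and sum to $\gamma\le1$, so $R_i>1$. Lemma A.1 gives $\Xi_i>0$. Condition (2.3) then holds with $\Delta=\Xi/2$ when $\mu s\le\Xi/16$ and $k/s$ is large enough. Steps 1–5 now prove Theorem 2.3(i). □

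## Appendix B
## Proof of Theorem 2.2 and Theorem 2.3(ii)

We first build a configuration of fixed dimension. We then position it relative to $A$ and complete it to bases at random.

**Definition B.1.** *A seed consists of a finite-dimensional Euclidean space $V$, a unit vector $x\in\mathbb R^K$, linear maps $B_i:\mathbb R^K\to V$, vectors $h_i\in V$, and real numbers $t_i$ that are not all zero. With $\tau_i=\alpha_i\beta_i\|h_i\|_2^2$, we require for $1\le i\le r$ that*

$$B_i^*h_i=x,\qquad\|B_ix\|_2^2+\tau_i\le\alpha_i+\beta_i,\qquad\|B_iu\|_2^2=\tau_i\|u\|_2^2\quad(u\perp x).\tag{B.1}$$

*Let $Y$ be the span of the columns of all the $B_i$, and let $v=\sum_it_ih_i$. The seed is $\gamma$-hidden if $v=0$, or if $\operatorname{dist}(v,Y)^2=\gamma_0\|v\|_2^2$ for some $\gamma_0\in(\gamma,1)$. Its coherence $\mu_B$ is the largest modulus of an entry of $B_i^*B_j$ with $i\ne j$.*

**Lemma B.1.** *Fix a $\gamma$-hidden seed, an order $k$ and $\delta\in(0,1)$. There are constants $C_0,C$ such that, for every $C$-admissible $A$, there exist bases $D_i$ with bounds $\alpha_i,\beta_i$ and a tuple $f$ with the following properties:*

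1. *$D_i^*f_i=t_i(x,0)$ for all $i$, and $AJf=0$;*
2. *$\mu\le\max\{\mu_B,C_0\sqrt{\log n/n}\}$;*
3. *$A$ has the $D$-RIP of order $k$ with constant $\delta$.*

*Proof.* Put $L=\|A\|_{op}\ge1$ and $\epsilon=L\sqrt{\log n/n}$. Taking $C$ large makes $n$ large and $\epsilon$ small. The implied constants below depend only on the seed, the frame bounds and $k$.

**Step 1: Placing the seed.**

Suppose first that $v\ne0$, so that $\gamma<1$ and $m<n$. Let $u_1$ be the normalized projection of $v$ onto $Y$. Then

$$u_1=\sqrt{1-\gamma_0}\,\frac v{\|v\|_2}+\sqrt{\gamma_0}\,\omega$$

for a unit vector $\omega\perp v$. Extend $u_1$ to an orthonormal basis $u_1,\dots,u_N$ of $Y$. The vectors $u_2,\dots,u_N$ are orthogonal to both $v$ and $\omega$.

Embed $V$ isometrically in $\mathbb R^n$ as follows. Send $v$ into $\ker A$. Send $\omega$ to a unit vector orthogonal to $v$ such that

$$\gamma_0\|A\omega\|_2^2=\min\{1,\gamma_0L^2\}.$$

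Such a vector exists by continuity: on the unit sphere of $v^\perp$, the function $\|A\cdot\|_2^2$ has maximum $L^2$ and mean $n/(n-1)\le1/\gamma_0$. Map the rest of $V$ into $\{v,\omega\}^\perp$ by a uniformly random isometry.

Now $Av=0$ and $1-\delta'\le\|Au_1\|_2^2\le1$, where

$$1-\delta'=\min\{1,(1-\delta)\gamma_0/\gamma\}>1-\delta .$$

If $v=0$, take any orthonormal basis $u_1,\dots,u_N$ of $Y$, embed all of $V$ uniformly at random, and put $\delta'=0$.

**Step 2: Completing the bases.**

By (B.1), $B_i(x^\perp)$ has dimension $K-1$ and is orthogonal to $h_i$. Given the embedding, let the columns of $U_i$ be a uniformly random orthonormal basis of $(\mathbb Rh_i\oplus B_i(x^\perp))^\perp$, chosen independently for each $i$. Put

$$D_i=[\,B_i\,|\,\sqrt{\tau_i}\,U_i\,]\in\mathbb R^{n\times n},\qquad f_i=t_ih_i .$$

Property 1 follows at once.

With $w_i=B_ix$, we have $\langle w_i,h_i\rangle=1$ and

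$$S_i=w_iw_i^*+\tau_i\Pi_i,$$

where $\Pi_i$ is the orthogonal projection onto $h_i^\perp$. On a plane containing $h_i$ and $w_i$, the operator $S_i$ has determinant $\tau_i/\|h_i\|_2^2=\alpha_i\beta_i$ and trace $\|w_i\|_2^2+\tau_i\le\alpha_i+\beta_i$. Both of its eigenvalues there lie in $[\alpha_i,\beta_i]$.

On the orthogonal complement of that plane, $S_i=\tau_iI$. Since $\|w_i\|_2^2\ge\|h_i\|_2^{-2}=\alpha_i\beta_i/\tau_i$, condition (B.1) gives $\tau_i+\alpha_i\beta_i/\tau_i\le\alpha_i+\beta_i$. Thus $\tau_i\in[\alpha_i,\beta_i]$ as well, and $D_i$ is a basis with the required bounds.

**Step 3: Concentration.**

We use concentration on the sphere [20, Theorem 5.1.4]. If $u$ is uniform on the unit sphere of an $\ell$-dimensional space and $F$ is $L_0$-Lipschitz, then

$$\Pr(|F(u)-\mathbb EF|>t)\le2e^{-c\ell t^2/L_0^2}$$

with an absolute constant $c>0$. In particular, $\operatorname{Var}F=O(L_0^2/\ell)$.

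Let $u$ be uniform on the sphere of a subspace of $\mathbb R^n$ of codimension at most $K+3$. Because $\|A\|_F^2=n$, we have $\mathbb E\|Au\|_2^2=1+O(L^2/n)$. Apply the concentration inequality to $\|Au\|_2$, $\langle u,u'\rangle$ and $\langle u,A^*Au'\rangle$, where $u'$ is a fixed unit vector. With probability at least $1-n^{-3}$,

$$\|Au\|_2^2=1+O(\epsilon),\qquad\langle u,u'\rangle=O(\sqrt{\log n/n}),\qquad\langle Au,Au'\rangle=O(\epsilon)\|Au'\|_2 .$$

Let $\mathcal U$ be the family consisting of $u_1,\dots,u_N$ and all columns of the $U_i$. In any pair of members, one is uniform on a sphere of the above kind, conditionally on the other. When the pair includes a column of some $U_i$, we also condition on the embedding. A union bound over the $O(n^2)$ pairs gives a realization in which, for all distinct members $u,u'$,

$$\big|\|Au\|_2^2-1\big|\le\delta'+O(\epsilon),\qquad\langle u,u'\rangle=O(\sqrt{\log n/n}),\qquad\langle Au,Au'\rangle=O(\epsilon).\tag{B.2}$$

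**Step 4: Coherence and isometry.**

The columns of the $B_i$ are combinations of $u_1,\dots,u_N$ with bounded coefficients. Hence (B.2) gives property 2.

If $a$ is $k$-sparse, then $Da=\sum_ub_uu$ for at most $N+k$ members of $\mathcal U$. By (B.2),

$$\big|\|ADa\|_2^2-\|Da\|_2^2\big|\le(\delta'+O(\epsilon))\|b\|_2^2,\qquad\|Da\|_2^2\ge(1-O(\epsilon))\|b\|_2^2 .$$

Since $\delta'<\delta$, property 3 holds for large $C$. □

The next lemma supplies the extremal seeds.

**Lemma B.2.** *Let the bounds be common, let $R\ge r$, and let $\Xi$ and $g$ be as in Lemma A.1. Let $x\in\mathbb R^K$ be a unit vector with nonnegative entries, and let $\mu_1\ge0$ satisfy*

$$\Xi\le(r-1)\mu_1\|x\|_1^2,\qquad(r-1)\mu_1K\le g.\tag{B.3}$$

*Then there is a seed with this $x$, all $t_i=1$, $\mu_B=\mu_1$, and $\operatorname{dist}(v,Y)^2=(r/R)\|v\|_2^2$. If $R=r$, then $v=0$.*

*Proof.* **Step 1: The Gram matrix.**

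Write the all-ones vector as $\mathbf 1=\|x\|_1x+x'$ with $x'\perp x$. Put

$$\xi=(r-1)\mu_1\|x\|_1^2,\qquad\xi'=(r-1)\mu_1\|x'\|_2^2 .$$

By (B.3), $\xi\ge\Xi$ and $\xi+\xi'\le g$. Define

$$b=\frac{g-\xi}{R-1}\ge0,\qquad\zeta=\frac{(r-1)\mu_1\|x\|_1}{R-1},\qquad\tau=\frac{\alpha\beta}g,$$

$$G_1=(g+b)xx^*-\zeta(xx'^*+x'x^*)+\tau(I-xx^*),\qquad G_0=G_1-(r-1)\mu_1\mathbf 1\mathbf 1^* .$$

Direct multiplication gives

$$G_1x=(g+b)x-\zeta x',\qquad G_0x=R(bx-\zeta x').\tag{B.4}$$

We claim that $G_0\succeq0$. If $\xi'=0$, then $G_0=Rb\,xx^*+\tau(I-xx^*)$, and the claim is clear.

If $\xi'>0$, then $\Xi\le\xi<g$. We are therefore in the second case of (2.1), where $\tau=Rg/(R-1)$. In the orthonormal basis $x,\ x'/\|x'\|_2$ of their span, $G_0$ has the matrix

$$\frac R{R-1}\begin{bmatrix}g-\xi&-\sqrt{\xi\xi'}\\-\sqrt{\xi\xi'}&g-\frac{R-1}R\xi'\end{bmatrix}.$$

The diagonal entries inside the brackets are at least $\xi'$ and $\xi$, respectively, so this matrix is positive semidefinite. On the orthogonal complement of the span, $G_0=\tau I$. This proves the claim.

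It follows that

$$I_r\otimes G_0+\mu_1(rI_r-\mathbf 1_r\mathbf 1_r^*)\otimes\mathbf 1\mathbf 1^*\succeq0 .$$

This is therefore the Gram matrix of some $[B_1|\cdots|B_r]$, whose column span we call $Y$. Its blocks are

$$B_i^*B_i=G_1,\qquad B_i^*B_j=-\mu_1\mathbf 1\mathbf 1^*\quad(i\ne j).$$

**Step 2: The sparse components.**

Let $V=Y\oplus\mathbb Re_0$, where $e_0\perp Y$ is a unit vector. Put

$$w_i=B_ix,\qquad W=\sum_iw_i,\qquad p=\frac WR+\sqrt{b(1-r/R)}\;e_0,\qquad h_i=\frac{w_i-p}g .$$

We have $B_i^*W=G_0x$. By (B.4), $\|w_i\|_2^2=g+b$, $\langle W,w_i\rangle=Rb$ and $\|W\|_2^2=rRb$. Therefore $\|p\|_2^2=\langle p,w_i\rangle=b$. This gives $\|h_i\|_2^2=1/g$, and so $\tau_i=\tau$.

We check the three conditions in (B.1). First, (B.4) gives

$$B_i^*h_i=\frac{G_1x-G_0x/R}{g}=x.$$

Second, $\xi\ge\Xi$ and (A.2) give $b\le\alpha+\beta-g-\tau$, that is, $\|w_i\|_2^2+\tau\le\alpha+\beta$. The third condition is immediate from the definition of $G_1$.

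Finally,

$$gv=(1-r/R)W-r\sqrt{b(1-r/R)}\;e_0 .$$

This vector vanishes if $R=r$. Its squared norm is $rRb(1-r/R)$, and its squared distance from $Y$ is $r^2b(1-r/R)$. □

*Proof of Theorem 2.2.* If $\gamma=1$, take $R=r$. Otherwise take $R\in(r,r/\gamma)$ close to $r/\gamma$. In both cases the seeds of Lemma B.2 are $\gamma$-hidden. By continuity we may assume that $\Xi'=\Xi(\alpha,\beta,R)$ is less than $\xi_0$, and in case (ii) that it satisfies (2.5).

(i) Let $K=2s/r$, $x=\mathbf 1/\sqrt K$ and

$$\mu_1=\frac{\max\{\Xi',0\}}{(r-1)K}.$$

Then (B.3) holds, since $\Xi'\le g$. Also $2(1-1/r)\mu_1s=\max\{\Xi',0\}<\xi_0$. Apply Lemmas B.2 and B.1, and enlarge $C$ so that $2(1-1/r)\mu s\le\xi_0$.

We obtain a nonzero $2s$-sparse tuple $f$ with $AJf=0$. Because $\Phi$ is invertible, $f$ is the difference of two $s$-sparse tuples. These have the same measurements.

(ii) Put $s'=\lfloor s/r\rfloor$ and $K'=\lceil s't^{-q}\rceil-1$, so that $K't^q<s'$. Let $x$ be the unit vector proportional to the vector with $s'$ entries equal to $1$ followed by $K'$ entries equal to $t$. Put $K=s'+K'$ and $\mu_1=\Xi'/((r-1)\|x\|_1^2)$.

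As $s\to\infty$, we have $\|x\|_1^2\sim\chi_q(t)s/r$ and $K\sim(1+t^{-q})s/r$. Hence

$$(r-1)\mu_1K\to\frac{\Xi'(1+t^{-q})}{\chi_q(t)}<\alpha\le g,\qquad\chi_q(t)\Big(1-\frac1r\Big)\mu_1s\to\Xi'<\xi_0 .$$

For large $s$, condition (B.3) holds. After enlarging $C$, the two lemmas give bases with the required coherence and a tuple $f$ with $AJf=0$.

Let $T$ consist of the first $s'$ indices of each block, so that $|T|\le s$. Define $f'$ by $\Phi^*f'=(\Phi^*f)_T$. Then $f'$ is $s$-sparse, and $f'-f$ has the same measurements. Since $K't^q<s'$,

$$\|\Phi^*(f'-f)\|_q^q<\|\Phi^*f'\|_q^q .$$

Thus $f'$ is not a solution of (1.1). □

*Proof of Theorem 2.3(ii).* Put $\gamma_0=\min\{\rho^2,1\}$, and choose $0\le a_i\le\rho_i$ with $\sum_ia_i^2=\gamma_0$. Let $e_0,\dots,e_r$ be an orthonormal basis of $V$. Put $m_i=(\alpha_i+\beta_i)/2$ and

$$\omega=\sum_{i=1}^ra_ie_i+\sqrt{1-\gamma_0}\,e_0 .$$

Take $K=1$ and $x=1$, and define

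$$B_i=\sqrt{m_i}\,e_i,\qquad h_i=\frac{e_i-a_i\omega}{\sqrt{m_i}\,(1-a_i^2)},\qquad t_i=a_i\sqrt{m_i}\,(1-a_i^2).$$

Then $B_i^*h_i=1$. Since $\alpha_i\beta_i=m_i^2(1-\rho_i^2)$, we have

$$\tau_i=\frac{m_i(1-\rho_i^2)}{1-a_i^2}\le m_i .$$

So (B.1) holds, and $\mu_B=0$. Moreover,

$$v=(1-\gamma_0)\sum_{i=1}^ra_ie_i-\gamma_0\sqrt{1-\gamma_0}\,e_0 .$$

This vector vanishes if $\gamma_0=1$. Otherwise $\gamma<\gamma_0<1$ and $\operatorname{dist}(v,Y)^2=\gamma_0\|v\|_2^2$. The seed is therefore $\gamma$-hidden, and Lemma B.1 completes the proof. □
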